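# Tuning-Free Convex Penalties for Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the tuning parameters of convex penalized least squares can be absorbed into one fixed convex penalty. The setting is in-sample prediction with a fixed design and Gaussian errors of known variance. For any countable family of 1-Lipschitz estimators with weights $\pi_a$ summing to at most one, there is a convex penalty whose risk, at every regression function, is at most $6\inf_a\{\text{risk of estimator }a+\sigma^2n^{-1}\log(1/\pi_a)\}$. The factor multiplying the risk cannot be made smaller than 2. For sparse additive models, one convex penalty therefore matches the actual risk of the best smoothness and sparsity parameters in an exponentially wide range, up to this factor and a logarithmic remainder. No entropy or compatibility condition is needed. The proof uses optimal transport and gives existence, not an efficient algorithm. Under a restricted eigenvalue condition and a bound on the benchmark risk, we also obtain a componentwise penalty, and an explicit way to link the two parameters.

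## 1 Introduction

We consider responses $y_i=f^0(\boldsymbol x_i)+\varepsilon_i$, $i=1,\ldots,n$, with fixed covariates $\boldsymbol x_i\in\mathbb R^p$. Unless stated otherwise, the errors are independent $N(0,\sigma^2)$ with $\sigma$ known. When $p$ is large, a standard estimator of $f^0$ is the sparse additive fit obtained by minimizing

$$
\frac12\Big\|y-\beta-\sum_{j=1}^pf_j\Big\|_n^2+\lambda_{st}\sum_{j=1}^pP_{st}(f_j)+\lambda_{sp}\sum_{j=1}^p\|f_j\|_n .\tag{1}
$$

Here $f_j$ is a function of the $j$-th covariate, $\|\cdot\|_n$ is the empirical norm, and $P_{st}$ is a structural penalty such as a Sobolev or total variation semi-norm.

Haris, Simon and Shojaie (2019) developed a general algorithm and theory for (1), under the name GSAM. They showed that the link $\lambda_{st}=\lambda_{sp}^2$ gives minimax rates under entropy and compatibility conditions, which leaves a single parameter to tune. They also noted that a second parameter can improve prediction. Minimax rates cannot settle how many parameters are needed, because tuning is meant to exploit the particular function at hand. Indeed, we show that the link can lose a power of $n$ at a very smooth function.

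We therefore ask how many tuning parameters a convex method needs in order to compete, at every $f^0$, with the best tuning for that $f^0$. Up to a constant factor and a logarithmic remainder, it needs none. There is a convex function $\Omega$, not depending on $y$, such that $\widehat f_\Omega=\operatorname{argmin}_{u\in\mathbb R^n}\{\frac12\|y-u\|^2+\Omega(u)\}$ satisfies

$$
\mathbb E\|\widehat f_\Omega-f^0\|_n^2\le6\inf_{\lambda_{st},\lambda_{sp}}\mathbb E\|\widehat f_{\lambda_{st},\lambda_{sp}}-f^0\|_n^2+\frac{C\sigma^2}{n}\log\Big\{2n\Big(1+\frac{\|f^0\|_n^2}{\sigma^2}\Big)\Big\}
$$

for all $f^0$. The parameters range over $\{0\}\cup[e^{-n},e^n]$, the design is arbitrary, and $C$ is universal. The benchmark is the actual risk of (1), rather than an upper bound on it. For a logarithmic price per component, the benchmark may also choose the covariates and give each its own penalty and parameters.

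The result behind this is not specific to additive models. It says that convex regularization is closed under model selection, up to the factor 6. We choose the penalty so that, under a prior on the signal, the residual vector has exactly the distribution of the noise. A minimax argument then removes the prior.

Section 2 sets out the framework and reviews earlier work. Section 3 gives the construction, and Section 4 the main theorems and their consequences for additive models. Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 General Framework for Tuning Additive Models

We identify functions with their vectors of values at the design points. We write $\|\cdot\|$ for the Euclidean norm, so that $\|u\|_n^2=\|u\|^2/n$. For a closed proper convex function $\Omega$, let

$$\operatorname{prox}_\Omega(y)=\operatorname{argmin}_u\{\tfrac12\|y-u\|^2+\Omega(u)\}.$$

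Every proximal map is 1-Lipschitz. The risk of a map $T:\mathbb R^n\to\mathbb R^n$ is

$$R(T,\theta)=\mathbb E\|T(\theta+\sigma z)-\theta\|^2,\qquad z\sim N(0,I_n).$$

### 2.1 Penalties and Specifications

Let $\mathcal F$ be a convex class of univariate functions containing $0$. Let $P_1,\ldots,P_q:\mathcal F\to[0,\infty]$ be convex penalties vanishing at $0$. Semi-norms, their squares, and indicators of subspaces or shape constraints are all allowed. We use the convention $0\cdot\infty=\infty$.

A *specification* $a$ consists of a set $S_a\subseteq\{1,\ldots,p\}$ and, for each $j\in S_a$, an index $k_j\le q$ and parameters $\lambda_{st,j},\lambda_{sp,j}\in\{0\}\cup[e^{-n},e^n]$. Its fit $\widehat f_a=\widehat\beta+\sum_{j\in S_a}\widehat f_j$ minimizes

$$
\frac12\Big\|y-\beta-\sum_{j\in S_a}f_j\Big\|_n^2+\sum_{j\in S_a}\big\{\lambda_{st,j}P_{k_j}(f_j)+\lambda_{sp,j}\|f_j\|_n\big\}\tag{2}
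$$

over $\beta\in\mathbb R$ and empirically centered $f_j\in\mathcal F$. We call $a$ *shared* if it uses all covariates with a common penalty and common parameters, as in (1).

For $u\in\mathbb R^n$, take $n$ times the infimum of the penalty in (2) over all representations of $u$, and let $F_a$ be the lower semicontinuous hull of this function. Then $F_a\ge0$ is convex, $F_a(0)=0$, and $\widehat f_a=\operatorname{prox}_{F_a}(y)$. This formula also defines the fitted vector when the minimum in (2) is not attained.

### 2.2 Linked vs Unlinked Parameters

The link $\lambda_{st}=\lambda_{sp}^2$ can be costly even when $\lambda_{sp}$ is chosen with knowledge of $f^0$.

**Proposition 1.** *Let $p=1$ and $\sigma=1$. Let $\psi_1,\ldots,\psi_{n-1}$ be centered and orthonormal for $\|\cdot\|_n$, and let $P_{st}(\sum_kb_k\psi_k)=(\sum_kk^{2m}b_k^2)^{1/2}$ with $m\ge1$. Take $f^0=\psi_1$. With probability tending to one,*

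$$\inf_{\lambda\ge0}\|\widehat f_{\lambda^2,\lambda}-f^0\|_n^2\ge c\,n^{-2m/(2m+1)}.$$

*In contrast, $\mathbb E\|\widehat f_{t,0}-f^0\|_n^2\le Cn^{-4m/(4m+1)}$ for $t=n^{-2m/(4m+1)}$. The constants depend only on $m$.*

The next lemma suggests a different link. The sparsity parameter should equal the size of the fit that the smoother produces from pure noise.

**Lemma 1.** *Let $Q\ge0$ be closed, convex and positively homogeneous on a Euclidean space, with $Q(0)=0$. Put $T_\lambda=\operatorname{prox}_{Q+\lambda\|\cdot\|}$. For any vectors $\theta,z$ and any $\lambda,\lambda'\ge0$,*

$$\|T_{\lambda'}(\theta+z)-\theta\|\le2\|T_\lambda(\theta+z)-\theta\|+\big|\lambda'-\|T_0(z)\|\big|.$$

### 2.3 Relationship to Existing Methods

Tan and Zhang (2019) prove oracle inequalities for (2) with semi-norm penalties, under entropy and compatibility conditions. Their sparsity parameters bound the noise through entropy integrals, in the same spirit as Lemma 1. The proof of that lemma is related to the noise barrier of Bellec (2018b).

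Closest to our aim are convex penalties designed to adapt over a particular family. The multi-resolution group lasso of Yao and Zhang (2020) adapts to sparsity and Sobolev-type smoothness in additive models. SLOPE adapts to sparsity in linear models (Bellec, Lecué and Tsybakov, 2018). Both results concern minimax rates and require conditions on the design. We treat arbitrary convex penalties and designs, and compare actual risks at each signal.

Remainders of the form $\sigma^2\log(1/\pi_a)$ are familiar from model selection and aggregation of projection and affine estimators (Birgé and Massart, 2001; Leung and Barron, 2006; Bellec, 2018a). Bellec and Zhang (2021) study selection among Lipschitz estimators by Stein's unbiased risk estimate. These procedures are not in general proximal maps of convex functions. Similarly, a posterior mean is a penalized least squares estimator whose penalty may be nonconvex (Gribonval, 2011), and requiring convexity can have a statistical cost (Celentano and Montanari, 2022).

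Optimal transport has been used in denoising to give the estimate the distribution of the signal (García Trillos and Sen, 2024). We transport to the distribution of the noise instead. Our proof borrows the interpolation of monotone maps and the Jacobian calculations of McCann (1997) and Talagrand (1996), and the coding argument of Barron and Cover (1991).

## 3 General-Purpose Construction

In this section $\sigma=1$. Let $\theta$ have a finitely supported prior $\mu$, and let $y=\theta+z$. Its density is $g(y)=\sum_\theta\mu(\theta)\varphi(y-\theta)$, where $\varphi$ is the standard normal density on $\mathbb R^n$.

Let $w=\nabla\psi$, with $\psi$ convex, be the Brenier map from $g$ to $\varphi$. Since

$$\nabla^2(-\log g)(y)=I-\operatorname{Cov}(\theta\mid y)\preceq I,$$

Caffarelli's contraction theorem shows that $w$ is 1-Lipschitz. We define

$$T_\mu(y)=y-w(y).\tag{3}$$

Its Jacobian is symmetric and lies between $0$ and $I$. By Moreau's characterization, $T_\mu$ is the proximal map of a convex penalty. These classical results are stated in Appendix D.

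We compare $T_\mu$ with a competitor by mixing their residual maps. The mixture pulls $\varphi$ back to a sub-probability density for $y$. If the competitor were much better than $T_\mu$, this density would have a larger expected logarithm than $g$, which is impossible. Two lemmas make this precise. The first smooths the competitor so that its risk controls its derivative.

**Lemma 2.** *For every 1-Lipschitz $T$ there is a 1-Lipschitz $\widetilde T$ such that, for all $\theta$,*

$$R(\widetilde T,\theta)+3\,\mathbb E\|\nabla\widetilde T(\theta+z)\|_F^2\le6R(T,\theta).$$

The second bounds the change of volume. It requires no quantitative lower bound on $H$, which is why the final result does not depend on the size of the signal.

**Lemma 3.** *If $H$ is symmetric positive definite and $\|K\|_{op}\le1$, then*

$$\log\det\{\tfrac23H+\tfrac13(I-K)\}-\log\det H\ge\tfrac13\operatorname{tr}(I-H-K)-\tfrac12\|K\|_F^2 .$$

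**Proposition 2.** *Let $(T_a)$ be a countable family of 1-Lipschitz maps, with weights $\pi_a>0$ satisfying $\sum_a\pi_a\le1$. For any assignment $\theta\mapsto a(\theta)$,*

$$
\int R(T_\mu,\theta)\,d\mu=2\int\mathbb E\langle z,T_\mu(\theta+z)\rangle\,d\mu\le6\int\Big\{R(T_{a(\theta)},\theta)+\log\frac1{\pi_{a(\theta)}}\Big\}d\mu .
$$

The estimator (3) depends only on the prior, yet it satisfies this bound for every family of competitors.

## 4 Theoretical Results

We first remove the prior from Proposition 2, then relax the assumption on the errors, and finally return to additive models.

### 4.1 Definitions and Notation

**Definition 1** (Dominated Noise). A random vector $\varepsilon$ is *dominated at level $\sigma$* if it can be coupled with $z\sim N(0,I_n)$ so that $\mathbb E(\sigma z\mid\varepsilon)=\varepsilon$.

This covers centered Gaussian errors with covariance at most $\sigma^2I$. It also covers independent centered errors with $\mathbb E\exp(\varepsilon_i^2/K_0^2)\le2$, with $\sigma$ a universal multiple of $K_0$ (Appendix C).

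The remaining notation is used only in Theorem 3. There $\mathcal F$ is a linear space, and $V_j\subset\mathbb R^n$ is the space of its centered evaluation vectors at covariate $j$. Structural penalties are regarded as closed convex functions on $V_j$.

**Definition 2** (Restricted Eigenvalue Condition). The condition holds for a set $S$, with constants $\kappa\in(0,1]$ and $\tau\ge0$, if for all $h_j\in V_j$,

$$
\Big\|\sum_{j=1}^ph_j\Big\|\ge\kappa\Big(\sum_{j=1}^p\|h_j\|^2\Big)^{1/2}-\tau\sum_{j\notin S}\|h_j\|,\qquad\Big\|\sum_{j\in S}h_j\Big\|\le\frac1\kappa\Big(\sum_{j\in S}\|h_j\|^2\Big)^{1/2}.
$$

This allows $p>n$, but it is intended for spaces $V_j$ of moderate dimension, such as spline spaces.

### 4.2 Main Results

**Theorem 1** (Model Selection by One Convex Penalty). *Fix $\sigma>0$. Let $(T_a)$ be a countable family of 1-Lipschitz maps of $\mathbb R^n$, with weights $\pi_a>0$ satisfying $\sum_a\pi_a\le1$. There is a closed proper convex function $\Omega$ such that*

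$$
R(\operatorname{prox}_\Omega,\theta)\le6\inf_a\Big\{R(T_a,\theta)+\sigma^2\log\frac1{\pi_a}\Big\}\qquad\text{for all }\theta\in\mathbb R^n .
$$

Even a family with one member is of interest. It shows that every 1-Lipschitz estimator is matched at all signals, within a factor 6, by a convex penalized least squares estimator.

With a larger constant, an upper bound on the noise level is enough. The benchmark remains the Gaussian risk at that level.

**Theorem 2** (Dominated Noise). *In the setting of Theorem 1, there is a closed proper convex $\Omega'$ such that, for every $\theta$ and every $\varepsilon$ dominated at level $\sigma$,*

$$
\mathbb E\|\operatorname{prox}_{\Omega'}(\theta+\varepsilon)-\theta\|^2\le24\inf_a\Big\{R(T_a,\theta)+\sigma^2\log\frac1{\pi_a}\Big\}.
$$

A logarithmic price is unavoidable for any aggregation method (Tsybakov, 2003). Two other features of Theorem 1 are also necessary.

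**Proposition 3.** *Let $\sigma=1$.*

*(a) Every 1-Lipschitz $T$ satisfies $\sup_\theta R(T,\theta)\ge n+\{\sqrt n-\sqrt{R(T,0)}\}_+^2$.*

*(b) Let $n=1$ and $\Delta\ge1$. Every 1-Lipschitz $T$ satisfies $R(T,0)+R(T,\Delta)\ge1/4$. For each $\eta>0$, the infimum of this sum over $(1+\eta)$-Lipschitz maps tends to zero as $\Delta\to\infty$.*

Apply (a) to the family consisting of the zero map and the identity. It shows that no dimension-free version of Theorem 1 can have a factor below 2 in front of the risk. By (b), the theorem fails for any Lipschitz constant above one.

### 4.3 Special Cases for Additive Models

**Corollary 1** (Arbitrary Designs). *Fix the design, $\sigma$, and the penalties of Section 2.1. There is a closed proper convex $\Omega$ such that $\widehat f_\Omega=\operatorname{prox}_\Omega(y)$ satisfies the following for every $f^0$, additive or not. Here $L=\log\{2qn(1+\|f^0\|_n^2/\sigma^2)\}$ and $C$ is universal.*

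*(a) For every shared specification $a$,*
$$\mathbb E\|\widehat f_\Omega-f^0\|_n^2\le6\,\mathbb E\|\widehat f_a-f^0\|_n^2+C\sigma^2L/n .$$

*(b) For every specification $a$,*
$$\mathbb E\|\widehat f_\Omega-f^0\|_n^2\le6\,\mathbb E\|\widehat f_a-f^0\|_n^2+C\sigma^2(1+|S_a|)(L+\log p)/n .$$

*(c) Against the best shared specification for the realized data,*
$$\mathbb E\|\widehat f_\Omega-f^0\|_n^2\le12\,\mathbb E\inf_{a\ \mathrm{shared}}\|\widehat f_a-f^0\|_n^2+C\sigma^2L/n .$$

Part (c) covers every data-driven way of choosing a shared specification, including cross-validation. In the example of Proposition 1, $\widehat f_\Omega$ attains the rate $n^{-4m/(4m+1)}$. Using Theorem 2 in the proof gives (a) and (b) for dominated noise, with 24 in place of 6 and Gaussian risks on the right.

The penalty in Corollary 1 acts on the fitted vector and does not return components. With a design condition we can retain the additive form. We measure the error in both the fit and its components by

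$$\ell=\Big\|\sum_j(\widehat f_j-f_j^0)\Big\|_n^2+\sum_j\|\widehat f_j-f_j^0\|_n^2 .$$

Infima of $\mathbb E\ell$ below range over measurable minimizers of (2).

**Theorem 3** (Componentwise Penalties). *Let $f^0=\beta^0+\sum_{j\in S}f_j^0$ with $f_j^0\in V_j$ and $|S|=s\ge1$, and let Definition 2 hold for $S$. Put $\lambda_0=2\sigma\{\log(enp)/n\}^{1/2}$. There are $c,C>0$, depending only on $\kappa$, such that in each case below, $\ell\le CB$ with probability at least $1-1/n$, provided $\tau^2B\le c\lambda_0^2$.*

*(a) No tuning parameter. The estimator minimizes*
$$\tfrac12\Big\|y-\beta-\sum_jf_j\Big\|_n^2+\sum_j\{n^{-1}\Omega_j(f_j)+\lambda_0\|f_j\|_n\}$$
*for suitable convex $\Omega_j$ that do not depend on $y$ or $f^0$. The benchmark is*
$$B=\inf_a\mathbb E\ell(\widehat f_a)+s\lambda_0^2+\frac{s\sigma^2}n\log\{2qn(1+\max_j\|f_j^0\|_n^2/\sigma^2)\},$$
*where the infimum is over all specifications.*

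*(b) One explicit tuning parameter. Let $P_{st}$ be a semi-norm or the indicator of a convex cone, and fix $t\ge0$. The estimator is (2) with all covariates, $\lambda_{st,j}=t$, and*
$$\lambda_{sp,j}=2\lambda_0+\mathbb E\Big\|\operatorname{argmin}_{f\in V_j}\big\{\tfrac12\|\varepsilon-f\|_n^2+tP_{st}(f)\big\}\Big\|_n.\tag{4}$$
*The benchmark is $B=\inf\mathbb E\ell+s\lambda_0^2$, where the infimum is over all $\lambda_{sp,1},\ldots,\lambda_{sp,p}\ge0$ with the same $t$.*

The expectation in (4) can be approximated by simulation, and the estimator in (b) can be fitted by the algorithm of Haris et al. (2019). In contrast to the link $\lambda_{st}=\lambda_{sp}^2$, rule (4) makes the sparsity parameter nonincreasing in the smoothing parameter.

## 5 Conclusion

For in-sample least squares prediction with Gaussian errors of known variance, one convex penalty can replace a family of convex estimators. The cost is a constant factor and the usual model selection remainder. For sparse additive models this holds on every design and at every regression function.

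The penalties in Theorems 1, 2 and 3(a) come from a compactness argument, and we make no claim that they can be evaluated efficiently. A general efficient method seems unlikely, since the family can encode best subset selection (see Zhang, Wainwright and Jordan, 2014). Efficient constructions for particular smoothers remain open, as do other likelihoods and out-of-sample prediction. The best factor in Theorem 1 lies between 2 and 6.

# Supplementary Material

By rescaling, we take $\sigma=1$ in all proofs.

## A Proofs of Results in Section 2

**Proof of Proposition 1.** The intercept adds $1/n$ to the risk and can be ignored. In coordinates, $y_k=b_k^0+z_k/\sqrt n$ with $b^0=(1,0,\ldots,0)$. Write $P=P_{st}$ and $\delta=n^{-m/(2m+1)}$.

For the lower bound, we need only consider fits $b$ with $\|b-b^0\|\le1/2$. These have $b_1\ge1/2$, $1/2\le\|b\|\le3/2$ and $P(b)\ge1/2$. The optimality conditions are

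$$y_k=b_k\{1+\lambda/\|b\|+\lambda^2k^{2m}/P(b)\}.$$

If $\lambda\ge\delta$, then $y_1-b_1\ge\delta/3$, so $|b_1-1|\ge\delta/3-|z_1|/\sqrt n$. If $\lambda<\delta$, the factor in braces is at most 5 for $k\le\delta^{-1/m}=n\delta^2$, so

$$\|b-b^0\|^2\ge\frac1{25n}\sum_{2\le k\le n\delta^2}z_k^2 .$$

Neither bound involves $\lambda$, and $n\delta^2\to\infty$. The first claim follows.

For the upper bound, note that $t^{2+1/(2m)}=1/n$, and put $u_k=y_k/(1+tk^{2m})$. Then $\mathbb E\|u-b^0\|^2\le t^2+Ct^{-1/(2m)}/n\le Ct^2$.

Let $b=\operatorname{prox}_{tP}(y)$. Since $t\nabla P(u)=(y-u)/P(u)$, we have $u=\operatorname{prox}_{tP}\{u+(y-u)/P(u)\}$. The Lipschitz property, together with $\|b\|,\|u\|,\|y-u\|\le\|y\|$, gives

$$\|b-u\|\le\|y\|\min\{2,|1-1/P(u)|\}\le3\|y\|\,|P(u)^2-1| .$$

By Minkowski's inequality, the $L^4$ norm of $P(u)^2-1$ is at most

$$C\Big\{t+n^{-1/2}+\frac1n\sum_k\frac{k^{2m}}{(1+tk^{2m})^2}\Big\}\le C\{t+n^{-1}t^{-1-1/(2m)}\}\le Ct .$$

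As $\mathbb E\|y\|^4\le C$, the Cauchy–Schwarz inequality gives $\mathbb E\|b-u\|^2\le Ct^2$. ∎

**Proof of Lemma 1.** The function $Q$ is the support function of the closed convex set $\mathcal B=\partial Q(0)$. Hence $D:=\|T_0(z)\|=\operatorname{dist}(z,\mathcal B)$. Also

$$T_\lambda(y)=(1-\lambda/\|T_0(y)\|)_+T_0(y).$$

This is Lemma 3 of Haris et al. (2019), and it follows from the optimality conditions because $\partial Q(x)\subseteq\partial Q(cx)$ for $c\ge0$. Thus $T_\lambda(y)$ is 1-Lipschitz in $\lambda$, and it suffices to treat $\lambda'=D$.

Let $x=T_\lambda(\theta+z)$ and $e=x-\theta$. If $x=0$, then $\|e\|=\|\theta\|$. Since $T_D(z)=0$, we get $\|T_D(\theta+z)-\theta\|\le2\|\theta\|=2\|e\|$.

If $x\ne0$, then $z-e=v+\lambda x/\|x\|$ with $v\in\partial Q(x)$. The vector $x$ is an outer normal to $\mathcal B$ at $v$, so $\operatorname{dist}(z-e,\mathcal B)=\lambda$. Therefore $|D-\lambda|\le\|e\|$, and $\|T_D(\theta+z)-\theta\|\le\|e\|+|D-\lambda|\le2\|e\|$. ∎

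## B Proofs of Results in Section 3

**Proof of Lemma 2.** Let $z'$ be an independent copy of $z$. The map $\overline T(x)=\mathbb E\,T(x+\frac{\sqrt3}2z')$ is smooth and 1-Lipschitz. By the contraction principle, the equation

$$\widetilde T(y)=\overline T\{x(y)\},\qquad x(y)=\{y+\widetilde T(y)\}/2,$$

defines $\widetilde T(y)$ uniquely. Comparing the equation at two points shows that $\widetilde T$ is 1-Lipschitz, and hence so is $x(\cdot)$. The chain rule gives $\|\nabla\widetilde T(y)\|_F\le\|\nabla\overline T(x(y))\|_F$ almost everywhere.

Put $y=\theta+z$, $x=x(y)$, $u=\widetilde T(y)-\theta$ and $U=T(x+\frac{\sqrt3}2z')-\theta$. Conditionally on $z$, the mean of $U$ is $u$. Gaussian integration by parts gives $\mathbb E(Uz'^\top\mid z)=\frac{\sqrt3}2\nabla\overline T(x)$. Bessel's inequality for the orthonormal system $1,z_1',\ldots,z_n'$ then yields

$$\mathbb E\|U\|^2\ge\mathbb E\|u\|^2+\tfrac34\mathbb E\|\nabla\widetilde T(y)\|_F^2 .$$

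On the other hand, $x+\frac{\sqrt3}2z'=\theta+z''+u/2$, where $z''=\frac12z+\frac{\sqrt3}2z'$ is standard normal. So $\|U\|\le\|T(\theta+z'')-\theta\|+\|u\|/2$. Using $(A+B)^2\le\frac32A^2+3B^2$,

$$\mathbb E\|U\|^2\le\tfrac32R(T,\theta)+\tfrac34\mathbb E\|u\|^2 .$$

Combine the two bounds and multiply by 4. ∎

**Proof of Lemma 3.** Adding a skew-symmetric matrix $A$ to a positive definite matrix $M$ does not decrease its determinant, because the nonzero eigenvalues of $M^{-1/2}AM^{-1/2}$ form conjugate imaginary pairs. Replacing $K$ by its symmetric part preserves its trace and increases neither of its norms. We may therefore assume that $K$ is symmetric.

Put $M=\frac23H+\frac13(I-K)\succ0$. Then $M-H=\frac13(I-H-K)=\frac12(I-K-M)$. By concavity of $\log\det$,

$$
\begin{aligned}
\log\det M-\log\det H&\ge\operatorname{tr}\{M^{-1}(M-H)\}\\
&=\tfrac13\operatorname{tr}(I-H-K)+\tfrac12\operatorname{tr}\{(M^{-1}-I)(I-K-M)\}.
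\end{aligned}
$$

Work in an orthonormal eigenbasis of $M$, with eigenvalues $m_i>0$. Let $k_i\in[-1,1]$ be the diagonal entries of $K$ in this basis. The last trace equals

$$\sum_i\Big\{\frac{1-k_i}{m_i}+m_i-(2-k_i)\Big\}\ge-\sum_i\big(1-\sqrt{1-k_i}\big)^2\ge-\sum_ik_i^2\ge-\|K\|_F^2 .$$

Here we used the arithmetic–geometric mean inequality and $|1-\sqrt{1-k}|=|k|/(1+\sqrt{1-k})$. ∎

**Proof of Proposition 2.** Expectations are over $\theta\sim\mu$ and $z$, with $y=\theta+z$. For a Lipschitz map $T$, Stein's identity gives $\mathbb E\{\langle z,T(y)\rangle\mid\theta\}=\mathbb E\{\operatorname{tr}\nabla T(y)\mid\theta\}$. Hence

$$\mathbb E\{\|y-T(y)\|^2\mid\theta\}=n-2\,\mathbb E\{\operatorname{tr}\nabla T(y)\mid\theta\}+R(T,\theta).\tag{B.1}$$

*Step 1: the risk of $T_\mu$.* Write $H=\nabla w$. Since $w(y)$ is standard normal, $\mathbb E\|w(y)\|^2=n$. Applying (B.1) to $T_\mu$ gives

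$$\mathbb E\,R(T_\mu,\theta)=2\,\mathbb E\operatorname{tr}\{I-H(y)\}=2\,\mathbb E\langle z,T_\mu(y)\rangle.\tag{B.2}$$

This is the asserted equality. By Lemma D.1, we also have $g=\varphi(w)\det H$ almost everywhere. In particular $H\succ0$ almost everywhere.

*Step 2: a density for each competitor.* Let $\widetilde T_a$ be given by Lemma 2, and define

$$v_a(y)=y-\widetilde T_a(y),\qquad K_a=\nabla\widetilde T_a,\qquad G_a=\tfrac23w+\tfrac13v_a,\qquad g_a=\varphi(G_a)\det\nabla G_a .$$

The maps $w$ and $v_a$ are Lipschitz and monotone, so $G_a$ is too. Let $E$ be the set of full measure on which both are differentiable and $H\succ0$. On $E$, the symmetric part of $\nabla G_a$ is at least $\frac23H$, so $\det\nabla G_a>0$.

For $y\in E$ and $u\ne0$, the function $t\mapsto\langle G_a(y+tu),u\rangle$ is nondecreasing and has positive derivative at zero. Thus $G_a(y+u)\ne G_a(y)$, and $G_a$ is injective on $E$. The area formula for Lipschitz maps gives

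$$\int g_a=\int_{G_a(E)}\varphi\le1 .$$

*Step 3: the coding inequality.* From now on $a=a(\theta)$. The variable $\pi_ag_a(y)/g(y)$ is at most $\sum_{a'}\pi_{a'}g_{a'}(y)/g(y)$. The latter has mean at most one, because $y$ has density $g$. By Jensen's inequality,

$$\mathbb E\log\frac{g_a(y)}{g(y)}\le\mathbb E\log\frac1{\pi_a}.\tag{B.3}$$

*Step 4: the likelihood ratio.* Convexity gives $\|G_a\|^2\le\frac23\|w\|^2+\frac13\|v_a\|^2$. Together with Lemma 3, this shows that almost everywhere

$$
\begin{aligned}
\log\frac{g_a}g&=\tfrac12(\|w\|^2-\|G_a\|^2)+\log\det\nabla G_a-\log\det H\\
&\ge\tfrac16(\|w\|^2-\|v_a\|^2)+\tfrac13\operatorname{tr}(I-H)-\tfrac13\operatorname{tr}K_a-\tfrac12\|K_a\|_F^2 .
\end{aligned}
$$

The right side is integrable. Given $\theta$, the index $a$ is fixed, so (B.1) gives

$$\mathbb E(\|w\|^2-\|v_a\|^2)=2\,\mathbb E\operatorname{tr}K_a-\mathbb E\,R(\widetilde T_a,\theta).$$

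The terms in $\operatorname{tr}K_a$ cancel. By (B.2) and Lemma 2,

$$
6\,\mathbb E\log\frac{g_a}g\ge\mathbb E\big\{R(T_\mu,\theta)-R(\widetilde T_a,\theta)-3\|K_a\|_F^2\big\}\ge\mathbb E\{R(T_\mu,\theta)-6R(T_a,\theta)\}.
$$

Combining this with (B.3) completes the proof. ∎

## C Proofs of Results in Section 4

**Proof of Theorem 1.** Let $\mathcal P$ be the set of proximal maps, with the topology of locally uniform convergence. By Lemma D.2, it consists of the 1-Lipschitz gradients of convex functions, so it is convex and closed. The function $R(\cdot,\theta)$ is convex on $\mathcal P$, and continuous by dominated convergence.

Let $b(\theta)$ be the right side of the theorem. For $\eta>0$, put

$$\mathcal P_{\theta,\eta}=\{T\in\mathcal P:R(T,\theta)\le b(\theta)+\eta\}.$$

Since $\|T(\theta)-\theta\|\le R(T,\theta)^{1/2}+\sqrt n$, these sets are compact by the Arzelà–Ascoli theorem. It therefore suffices to show that $\bigcap_{\theta\in\Theta}\mathcal P_{\theta,\eta}$ is nonempty for each finite $\Theta$ and each $\eta>0$.

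Suppose it is empty. Consider the vectors in $\mathbb R^\Theta$ that dominate $\{R(T,\theta)-b(\theta)\}_{\theta\in\Theta}$ coordinatewise for some $T\in\mathcal P$. They form a convex set, disjoint from the open orthant $\{x:\max_\theta x_\theta<\eta\}$. A separating hyperplane gives a probability vector $\mu$ on $\Theta$ with

$$\int\{R(T,\theta)-b(\theta)\}\,d\mu\ge\eta\qquad\text{for all }T\in\mathcal P .$$

Choose $a(\theta)$ attaining $b(\theta)$ to within $\eta/2$. By Proposition 2, the integral is at most $\eta/2$ for $T=T_\mu$. This is a contradiction. ∎

**Proof of Theorem 2.** Let $d(T,\theta)=\mathbb E\langle z,T(\theta+z)\rangle$. On $\mathcal P$ this function is affine, continuous and nonnegative. By Proposition 2, the $\mu$-average of $R+2d$ at $T_\mu$ is twice that of $R$. Repeating the preceding proof with $R+2d$ and $2b$ gives $T=\nabla\phi\in\mathcal P$ with

$$R(T,\theta)+2d(T,\theta)\le2b(\theta)\qquad\text{for all }\theta .$$

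Couple $\varepsilon$ and $z$ as in Definition 1. Since $\phi$ is convex with a 1-Lipschitz gradient,

$$\tfrac12\|T(\theta+z)-T(\theta+\varepsilon)\|^2\le\phi(\theta+z)-\phi(\theta+\varepsilon)-\langle T(\theta+\varepsilon),z-\varepsilon\rangle .$$

The inner product has mean zero. Jensen's inequality gives $\mathbb E\phi(\theta+\varepsilon)\ge\phi(\theta)$, and convexity gives $\mathbb E\phi(\theta+z)-\phi(\theta)\le d(T,\theta)$. Hence $\mathbb E\|T(\theta+z)-T(\theta+\varepsilon)\|^2\le2d(T,\theta)$, and

$$\mathbb E\|T(\theta+\varepsilon)-\theta\|^2\le2R(T,\theta)+4d(T,\theta)\le4b(\theta).\qquad∎$$

*The sub-Gaussian example after Definition 1.* For $u\ge0$, integrating the tail gives $\mathbb E(\pm\varepsilon_i-u)_+\le2K_0e^{-u^2/K_0^2}$. For any $\sigma>0$,

$$\mathbb E(\sigma z_i-u)_+\ge\sigma\,\mathbb P(z_i>1+u/\sigma)\ge c\sigma e^{-u^2/\sigma^2}.$$

Both variables are centered, so $\varepsilon_i$ precedes $\sigma z_i$ in convex order when $\sigma\ge CK_0$. Apply Lemma D.3 independently to each coordinate.

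**Proof of Proposition 3.** (a) Take $\theta\sim N(0,(c^2-1)I)$ with $c>1$, and write $y=c\zeta$ with $\zeta$ standard normal. The average risk of $T$ is

$$n(1-c^{-2})+\mathbb E\|T(c\zeta)-(c-c^{-1})\zeta\|^2 .$$

Since $\|T(c\zeta)\|\le(c-1)\|\zeta\|+\|T(\zeta)\|$, the second term is at least $\{(1-c^{-1})\sqrt n-\sqrt{R(T,0)}\}_+^2$. Let $c\to\infty$.

(b) For every $x$, the Lipschitz property gives $T(x)-\{T(\Delta+x-1)-\Delta\}\ge1$. So $T(x)^2+\{T(\Delta+x-1)-\Delta\}^2\ge1/2$. Integrate against $\min\{\varphi(x),\varphi(x-1)\}$, whose mass exceeds $1/2$.

For the second claim, choose $c>0$ with $(1-2c)^{-1}=1+\eta$. Let $T$ equal $0$ below $c\Delta$, equal $\Delta$ above $(1-c)\Delta$, and be linear in between. Both risks are at most $\Delta^2e^{-c^2\Delta^2/2}$. ∎

**Proof of Corollary 1.** Write $\theta=f^0$, $T_a=\operatorname{prox}_{F_a}$ and $N=n+\|\theta\|^2$.

*Rounding the parameters.* For an integer $r\ge1$, let

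$$\Lambda_r=\{0\}\cup\{e^{i/r}:i\in\mathbb Z,\ |i|\le nr\}.$$

Round the parameters of $a$ up to $\Lambda_r$, and call the result $a'$. Then $F_a\le F_{a'}\le(1+\eta)F_a$ with $\eta=2/r$. Put $O_a(u)=\frac12\|y-u\|^2+F_a(u)$. By strong convexity,

$$\tfrac12\|T_{a'}y-T_ay\|^2\le O_a(T_{a'}y)-\min O_a\le\min O_{a'}-\min O_a\le\eta\min O_a\le\tfrac\eta2\|y\|^2 .$$

Since $\|T_ay\|\le\|y\|$, it follows that

$$\|T_{a'}y-\theta\|^2\le\|T_ay-\theta\|^2+2\sqrt\eta\,\|y\|(\|y\|+\|\theta\|)+\eta\|y\|^2.\tag{C.1}$$

The remainder does not depend on $a$. For $r=\lceil50N^2\rceil$, its mean is at most $5\sqrt\eta N\le1$.

*The family.* We list the specifications with parameters in $\Lambda_r$, for all $r\ge1$, allowing repetitions. Each shared specification receives weight $(4r^2q|\Lambda_r|^2)^{-1}$. In a second list, each specification receives weight $(8r^2)^{-1}(2pq|\Lambda_r|^2)^{-|S_a|}$.

Each list has total weight below $1/2$, because $\sum_rr^{-2}<2$ and $\sum_S(2p)^{-|S|}<2$. The family does not depend on $\theta$. Apply Theorem 1 to it. Evaluating the bound at $a'$, with $r=\lceil50N^2\rceil$, proves (a) and (b).

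*Data-driven choices.* Let $\mathcal A$ be the finite set of shared specifications on this grid. Put $e_a=\|T_ay-\theta\|$ and $\xi_a=\mathbb Ee_a-e_a$. Since $e_a$ is 1-Lipschitz in $z$, Gaussian concentration gives $\mathbb E\xi_a^2\le1$ and $\mathbb E\exp(\xi_a^2/4)\le\sqrt2$. Therefore $\mathbb E\max_{\mathcal A}\xi_a^2\le4\log(\sqrt2|\mathcal A|)\le CL$.

For every realization and every $a$,

$$R(T_a,\theta)\le(\mathbb Ee_a)^2+1\le2e_a^2+2\xi_a^2+1 .$$

Thus $\min_{\mathcal A}R(T_a,\theta)\le2\,\mathbb E\min_{\mathcal A}e_a^2+CL$. Together with Theorem 1 and (C.1), this proves (c). ∎

**Proof of Theorem 3.** We multiply the objectives, $\ell$ and $B$ by $n$, and use Euclidean norms. Put $\lambda=\sqrt n\lambda_0\ge2$, so that the hypothesis reads $\tau^2B\le c\lambda^2$. The intercept separates from the problem because each $V_j$ is centered.

Let $\Pi_j$ be the projection onto $V_j$, and let $\theta_j=f_j^0$. For $h=(h_j)$, write $h_+=\sum_jh_j$ and $|h|^2=\sum_j\|h_j\|^2$. By duality, the second inequality of Definition 2 gives

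$$\sum_{j\in S}\|\Pi_ju\|^2\le\kappa^{-2}\|u\|^2.\tag{C.2}$$

*Step 1: the benchmark controls the univariate risks.* Consider a minimizer of (2), with component errors $h_j$. Let $T_j$ be the proximal map on $V_j$ of its $j$-th penalty, with $T_j=0$ if covariate $j$ is excluded. Optimality in block $j$ gives

$$\theta_j+h_j=T_j(\theta_j+\Pi_jz+h_j-\Pi_jh_+).$$

Hence $\|T_j(\theta_j+\Pi_jz)-\theta_j\|\le2\|h_j\|+\|\Pi_jh_+\|$. With risks computed in $V_j$, (C.2) yields

$$\sum_{j\in S}R(T_j,\theta_j)\le8\kappa^{-2}\,\mathbb E\ell.\tag{C.3}$$

*Step 2: the univariate penalties.* In both cases, we write the $j$-th penalty of our estimator as $\Omega_j+\lambda\|\cdot\|$, and put $e_j=\operatorname{prox}_{\Omega_j}(\theta_j+\Pi_jz)-\theta_j$. We claim that

$$\mathbb E|e_S|^2\le CB,\qquad\mathbb P\Big(\sum_{j\notin S}\|e_j\|>1\Big)\le\frac1{2n}.\tag{C.4}$$

For (a), obtain $\Omega_j$ from Theorem 1 on $V_j$. Give the zero map weight $\exp\{-1/(12np^2)\}$. The remaining mass is at least $1/(24np^2)$. Distribute it over the univariate fits in proportion to the shared weights in the proof of Corollary 1.

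The risk at zero is then at most $1/(2np^2)$. So $\mathbb E(\sum_{j\notin S}\|e_j\|)^2\le1/(2n)$, which gives the second claim. For $j\in S$, Theorem 1 and (C.1) give

$$\mathbb E\|e_j\|^2\le6R(T_j,\theta_j)+C\log\{2pq(n+\|\theta_j\|^2)\}.$$

Summing and using (C.3) gives the first claim.

The estimator in (a) exists. To see this, average the subgradient inequality for $\Omega_j$ at $\operatorname{prox}_{\Omega_j}(\Pi_jz)$ over $z$. The mean of this point has norm at most one, so $\Omega_j(f)\ge-C_j-\|f\|$ for a finite $C_j$. Since $\lambda\ge2$, the objective is coercive.

For (b), let $Q=ntP_{st}$ and $D_j=\|\operatorname{prox}_Q(\Pi_jz)\|$. Then $\Omega_j=Q+(\mathbb ED_j+\lambda)\|\cdot\|$. By Gaussian concentration, $D_j\le\mathbb ED_j+\lambda$ for all $j$ with probability at least $1-1/(2n)$. On this event $e_j=0$ for all $j\notin S$. For $j\in S$, Lemma 1 and $\operatorname{Var}D_j\le1$ give $\mathbb E\|e_j\|^2\le8R(T_j,\theta_j)+2(1+\lambda^2)$. Now (C.3) completes the proof of (C.4).

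By (C.2), $|e_S|$ is $\kappa^{-1}$-Lipschitz in $z$. Gaussian concentration and (C.4) show that, with probability at least $1-1/n$,

$$\sum_{j\notin S}\|e_j\|\le1,\qquad\rho:=|e_S|+\lambda\sqrt s\le C\sqrt B .$$

We work on this event. For $c$ small enough, $\tau\rho\le\kappa\lambda/4$.

*Step 3: combining the components.* Let $h_j$ now denote the errors of our estimator. For some $u_j\in\partial\|\cdot\|(\theta_j+h_j)$,

$$\Pi_j(z-h_+)-\lambda u_j\in\partial\Omega_j(\theta_j+h_j),\qquad\Pi_jz-e_j\in\partial\Omega_j(\theta_j+e_j).$$

Monotonicity of the subdifferentials, summed over $j$, gives

$$\langle h_+,h_+-e_+\rangle\le\sum_j\langle e_j-\lambda u_j,h_j-e_j\rangle .$$

The terms with $j\in S$ sum to at most $\rho(|h|+\rho)$. For $j\notin S$, we have $\langle u_j,h_j\rangle=\|h_j\|$ and $\|e_j\|\le\lambda/2$, so the $j$-th term is at most $-\frac\lambda2\|h_j\|+\lambda\|e_j\|$. The left side is at least $\frac12\|h_+\|^2-\frac12\|e_+\|^2$, and $\|e_+\|\le\rho/\kappa$. Since $\lambda\le\rho^2/2$, we obtain

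$$\tfrac12\|h_+\|^2+\tfrac\lambda2\sum_{j\notin S}\|h_j\|\le\rho|h|+2\rho^2/\kappa^2.\tag{C.5}$$

It follows that $\tau\sum_{j\notin S}\|h_j\|\le\frac\kappa2|h|+\rho/\kappa$. Definition 2 and (C.5) now give

$$\tfrac\kappa2|h|\le\|h_+\|+\rho/\kappa\le\sqrt{2\rho|h|}+3\rho/\kappa\le\tfrac\kappa4|h|+5\rho/\kappa .$$

So $|h|\le20\rho/\kappa^2$, and (C.5) gives $\|h_+\|^2\le44\rho^2/\kappa^2$. Hence $\ell\le CB$. ∎

## D Some Results from Convex Analysis and Optimal Transport

**Lemma D.1** (Brenier, 1991; McCann, 1997; Caffarelli, 2000). *Let $g$ be a smooth positive probability density on $\mathbb R^n$ with finite second moment and $\nabla^2(-\log g)\preceq I$. There is a convex function $\psi$ whose gradient pushes $g$ forward to $\varphi$. This gradient is 1-Lipschitz, and $g=\varphi(\nabla\psi)\det\nabla^2\psi$ almost everywhere.*

For the contraction theorem in this form, see also Chewi and Pooladian (2023).

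**Lemma D.2** (Moreau, 1965). *A map of $\mathbb R^n$ is the proximal map of a closed proper convex function if and only if it is 1-Lipschitz and is the gradient of a convex function.*

**Lemma D.3** (Strassen, 1965). *If $X$ and $Y$ are integrable and $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$, then they can be coupled so that $\mathbb E(Y\mid X)=X$.*
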